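# Orchestrating Teams of Any Size: Regret Transfer and a Supermodularity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when self-interested agents can approach a team-Nash equilibrium (TNE) of a zero-sum potential team game in a number of rounds that does not grow with team size. Each team potential is a weighted average of bounded local rules of bounded arity, placed on an arbitrary network. For supermodular rules, we construct a supervisor that knows neither the utilities nor the network, sends each agent one noisy integer, and dictates actions with probability at most $\varepsilon$. Under this supervisor, individual swap-regret bounds transfer to the team, with a loss of $\varepsilon$ per round and a factor independent of team size. This holds against Byzantine opponents that do not see the current signals, and it gives a size-independent bound on the time to approach a TNE. We then prove a converse. If the rules include all private preferences and are not supermodular under any common order of the actions, even a central controller that sees every agent's noisy payoff needs $\Omega(\log n)$ rounds on some teams of $n$ agents. For monotone submodular rules, we show that $1-1/e$ is the best fraction of the optimum attainable at all arities in size-independent time, and that supervised self-interested learners attain it.

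## I. Introduction

In a multi-team game, the members of a team must coordinate while competing with other teams. A TNE describes the outcome when every team responds as a single player. The members, however, choose separately, and a joint action that no member wants to change can be far from the team's best response.

Dönmez et al. [2] showed that team fictitious play overcomes this obstacle asymptotically in zero-sum potential team games (ZSPTGs). Zhu et al. [1] replaced direct observation of opponents by a network of supervisors that do not know the utilities. Their distributed team-orchestrating algorithm (DTOA) keeps the asymptotic guarantee, and a variant identifies teams that misreport their actions.

These results leave three difficulties. First, they do not address large teams. A supervisor stores a distribution over exponentially many joint actions, and the underlying log-linear dynamics can take exponential time even on coordination networks [3]. Second, cooperation depends on one prescribed revision rule, which a self-interested agent need not adopt. Third, the Byzantine guarantee of [1] is measured against frozen beliefs about the attackers, which may differ from their actual play.

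We give the supervisor a different task. It draws a random clock value and shows it to each agent with a private error. Extreme readings, which are rare, direct the agent to an extreme action. Because readings differ, agents change actions at different clock values, so a joint improvement splits into unilateral ones. We show that for supermodular teams this removes all bad equilibria, uniformly in team size.

Our contributions, for normalized potentials made of rules of bounded arity, are as follows.

- **Regret transfer.** For supermodular teams, the gain from any joint deviation is at most $\varepsilon$ plus a fixed multiple of the members' individual gains (Theorem 1). The multiple depends on neither team size nor network. Hence every correlated equilibrium of the supervised game is a near TNE (Theorem 3).
- **Learning and resilience.** Any no-swap-regret learners give such a team small regret against the true actions of opponents that do not see the current signals (Theorem 4). With one noisy payoff bit per agent and round, $O(\varepsilon^{-10})$ rounds give an expected gap of $\varepsilon$ per team, at every team size (Corollary 1).
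- **A dichotomy.** Among rule sets that contain all private preferences, supermodularity under some order is necessary and sufficient for size-independent learning from noisy payoffs (Theorem 5). Necessity holds even for a central controller and uses no complexity assumption.
- **The sharp constant for submodular teams.** For monotone submodular rules, a related scheme transfers regret with ratio $1-1/e$. No larger ratio is attainable at all arities in size-independent time (Theorems 2 and 6).

Unlike DTOA, our schemes let all agents move in each round and occasionally dictate actions. They use no action reports, audits or payments.

Section II reviews earlier work and Section III sets up the model. Section IV presents the schemes, Section V treats learning under attack, and Section VI gives the converses. Section VII concludes. The proofs are in the Appendix.

## II. Related Work

**Learning in team games.** The closest works are [1] and [2], which cover all ZSPTGs but give no rate for the team-Nash gap. Fast variants of log-linear learning are known for special structures, such as semi-anonymous potential games [5]. We instead allow every network and every no-swap-regret learner, and restrict the local rules. Our passage from team regret to a TNE follows the argument for zero-sum polymatrix games in [4].

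**Selection by private information.** The idea that rare committed types and noisy signals can select an equilibrium comes from the email game [6] and global games [7], [8]. In particular, [8] links selection in supermodular games to potential maximization. Information design for binary-action supermodular games is studied in [9], [10], and steering by payments in [11]. Regret notions in which an agent imitates another of its types appear in [12]. Our clock belongs to this tradition, and shifting a whole profile by one step is also the key device in spatial coupling [13]. What we add is an inequality, in the spirit of smoothness [14], that is linear in the potential, holds for all policies, and is uniform in team size. These properties let it apply to learners facing changing opponents.

**Submodular optimization.** Threshold rounding gives centralized online algorithms for submodular minimization [15], and our envelope argument uses the same telescoping. For monotone submodular welfare, equilibria guarantee one half of the optimum [16]. The ratio $1-1/e$ can be reached by designed online algorithms [17], by non-oblivious local search [18], or, in covering games, by redesigning utilities [19]. Our second scheme borrows the weighting of [18] and leaves utilities unchanged.

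**Dichotomies for local rules.** When all unary rules are allowed, supermodularity under some order separates polynomial-time from NP-hard maximization [20], [21]. Our Lemma 3 is essentially the algebraic part of that result, for which we include a short proof. Our hard teams adapt the symmetry-gap construction [22]. Limits on constant-time algorithms for constraint satisfaction appear in [23]. Theorem 5 shows that the boundary of [20], [21] also governs incentives and learning time.

## III. Problem Formulation

### A. ZSPTGs with Local Interactions

Agents are partitioned into teams $m\in\mathcal T$ and have a common finite action set $A$, with $r=|A|-1\ge1$. We write $a^m$ for the joint action of team $m$ and $a^{-m}$ for the actions of the other teams. Functions are extended to mixed actions by expectation.

**Definition 1** (ZSPTG and team-Nash gap [2]). In a ZSPTG, each team has a potential $\phi^m$, and a unilateral move by a member changes its utility and $\phi^m$ equally. The potentials satisfy $\sum_m\phi^m=0$ and $\phi^m(a)=\sum_{l\ne m}\phi^{ml}(a^m,a^l)$. For distributions $\pi=(\pi^m)$ on the teams' joint actions, the team-Nash gap is
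$$\mathrm{TNG}(\pi)=\sum_m\Big[\max_b\phi^m(b,\pi^{-m})-\phi^m(\pi)\Big].$$
A TNE is a profile with zero gap.

Fix an arity bound $\ell$. A *rule* is a function $f:A^d\to[0,1]$ with $d\le\ell$.

**Definition 2** ($\Lambda$-team). Let $\Lambda$ be a set of rules. Team $m$ is a $\Lambda$-team if, up to a function of $a^{-m}$, its potential equals a finite sum
$$\psi^m(a)=\sum_j\omega_jf_j(a^{S_j}),\qquad \omega_j\ge0,\quad\sum_j\omega_j\le1 .$$
Here $S_j$ is a tuple of members, with repetitions allowed, and the choice of $f_j\in\Lambda$ may depend on $a^{-m}$.

The *stake* and *normalized utility* of member $i$ are
$$w_i=\sum_{j:\,i\in S_j}\omega_j,\qquad v^i=\frac1{w_i}\sum_{j:\,i\in S_j}\omega_jf_j\in[0,1],$$
with $v^i=0$ if $w_i=0$. Thus $\sum_iw_i\le\ell$, and a move by $i$ changes its utility by $w_i$ times the change in $v^i$.

We use two classes of rules.

- Given a total order on $A$, a rule is *supermodular* if $f(a\vee a')+f(a\wedge a')\ge f(a)+f(a')$. Equivalently, it has increasing differences in each pair of coordinates [24].
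- Given an idle action $0\in A$, a rule is *monotone submodular* if $f(a)=F(\{(i,a^i):a^i\ne0\})$ for a monotone submodular set function $F$ with $F(\varnothing)=0$.

Unary rules express private preferences and are always supermodular. A pairwise term between opponents is unary once $a^{-m}$ is fixed. So teams that coordinate internally and compete through arbitrary pairwise terms are supermodular. Coverage of targets is the standard monotone submodular example.

### B. Supervision Schemes

**Definition 3** (Scheme). A scheme for a team is a joint distribution of private signals $t=(t^i)$ from finite sets. Some signals are *directives*, each of which prescribes an action. A *policy* $\sigma^i$ maps signals to actions and obeys the directives. A *deviation* is a Markov kernel on policies.

A scheme may depend on $\Lambda$, but not on the tuples, weights or rules that the team actually has. Different teams receive independent signals. In our constructions, signals are i.i.d. given a common random variable, so one scheme serves all team sizes.

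For a rule $f$ placed on a tuple $S$ and a policy profile $\sigma$, the gain of agent $i$ from a deviation $\Psi$ is
$$G_i(\Psi)=\mathbb E\big[f\big((\Psi\sigma^i)(t^i),\sigma^{-i}(t^{-i})\big)-f(\sigma(t))\big].$$

**Definition 4** (Transfer). A scheme has the $(\rho,\varepsilon,\Gamma)$-transfer property on $\Lambda$, where $\rho\in(0,1]$, if there are deviations $(\Psi_p)_{p\in A}$ such that
$$\rho f(b)-\mathbb Ef(\sigma(t))\le\varepsilon+\Gamma\sum_{i\in S}G_i(\Psi_{b^i})\tag{1}$$
for all $f\in\Lambda$, tuples $S$, policy profiles $\sigma$ and joint actions $b$. The sum is over distinct agents.

In the *supervised game*, agents choose policies. A distribution over policy profiles is a *$\gamma$-correlated equilibrium* if no agent $i$ can raise its expected $v^i$ by more than $\gamma$ with a deviation. It is a *$\gamma$-Nash equilibrium* if it is also a product distribution.

**Problem 1.** For which $\Lambda$ can a scheme make all $\gamma$-equilibria nearly optimal for the team, with $\gamma$ independent of team size?

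### C. Learning under Byzantine Attack

The game is repeated for $K$ rounds with fresh signals. Fix a team $m$. The other teams may act arbitrarily, and so may a set $\mathcal B$ of its own members. Every other member $i$ is *honest*: in round $k$ it chooses a distribution $\mu_k^i$ on policies, draws a policy, and applies it to $t_k^i$. Let $\mathcal F_k$ be generated by the past, the current $\mu_k^i$, and $a_k^{-m}$.

**Assumption 1.** Given $\mathcal F_k$, the team's signals have the law of the scheme. Given also these signals and the actions of $\mathcal B$, honest members draw their policies independently from the $\mu_k^i$.

Thus opponents may adapt to the whole past, but the current signals do not leak to them.

Let $x^i_{k,p}$ be the law of the action at $t_k^i$ of a policy drawn from $\mu_k^i$ and then modified by $\Psi_p$. The individual and team regrets are
$$\mathrm{Reg}^i=\max_{p\in A}\sum_{k=1}^K\big[v^i(x^i_{k,p},a_k^{-i})-v^i(a_k)\big],\qquad \mathrm{Reg}^m_\rho=\max_b\sum_{k=1}^K\big[\rho\,\psi^m(b,a_k^{-m})-\psi^m(a_k)\big].$$
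Taking $\mu_k^i$ to be the point mass at the chosen policy shows that $\mathrm{Reg}^i$ is at most the agent's swap regret on its finite policy set.

Under *noisy feedback*, agent $i$ observes a bit $y_k^i$ with mean $(1+v^i(a_k))/3$. The bits are drawn independently given the actions.

**Problem 2.** For which $\Lambda$ can teams learn from noisy feedback in a number of rounds independent of their size?

## IV. Orchestration by a Noisy Clock

### A. Algorithm Design

A *clock* has parameters $\beta\in(0,1)$ and $W\in\mathbb N$. Put $c=\beta/W$, and let $L$ be the least integer with $\lambda:=(1-c)^L\le\beta$. The supervisor draws $\theta$ with $\mathbb P(\theta=s)=c(1-c)^s$ for $s\ge0$, and independent errors $\xi^i$ uniform on $\{0,\dots,W-1\}$. The reading of agent $i$ is $t^i=\theta-\xi^i$.

For supermodular rules, identify the ordered set $A$ with $\{0,\dots,r\}$. Throughout, $\varepsilon\in(0,1]$.

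> **Algorithm 1: Clock scheme**
>
> Set $\beta=\varepsilon/(9\ell r)$ and $W=\lceil27\ell^3r^2/\varepsilon^2\rceil$. Draw the readings. For each agent $i$:
> 1. If $t^i<0$, direct it to action $0$.
> 2. If $t^i\ge L$, direct it to action $r$.
> 3. Otherwise, send it $t^i$ and let it choose.

For monotone submodular rules, the action taken at low readings is left to the agents. They choose it mainly for rare rounds in which some teammates are idle.

> **Algorithm 2: Clock scheme with rehearsals**
>
> Set $\delta=\varepsilon/5$, $\beta=\delta^3/\ell$ and $W=\lceil\ell^2/(\beta\delta)\rceil$.
> 1. With probability $\delta$, hold a rehearsal. Draw $z\in[\delta,1]$ with density proportional to $e^{z-1}/z$. Independently for each agent, send the signal $\star$ with probability $z$, and otherwise direct it to idle.
> 2. Otherwise, draw the readings. Send $\star$ if $t^i<0$, send $t^i$ if $0\le t^i<L$, and direct the agent to idle if $t^i\ge L$.

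### B. Transfer Analysis

**Theorem 1.** Algorithm 1 has the $(1,\varepsilon,\Gamma)$-transfer property on all supermodular rules of arity at most $\ell$, with $\Gamma\le7000\,\ell^5r^4\varepsilon^{-4}$. At every team size, the probability that some agent is directed is at most $\varepsilon$.

The proof combines two deviations. In the first, an agent acts as if its reading were one lower. These gains measure $f(0)-\mathbb Ef(\sigma(t))$. In the second, an agent extends by one step the ranges of high readings on which it plays high actions, up to $b^i$. By supermodularity, these gains cover $f(b)-f(0)$. The unknown value $f(0)$ cancels in a suitable weighted sum.

**Theorem 2.** Algorithm 2 has the $(1-1/e,\varepsilon,\Gamma)$-transfer property on all monotone submodular rules of arity at most $\ell$, with $\Gamma=O(\ell^4\varepsilon^{-7})$. At every team size, the probability that some agent is directed is at most $\varepsilon$.

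### C. TNG Analysis

**Theorem 3.** Consider a ZSPTG of $\Lambda$-teams, each supervised by a scheme with the $(\rho,\varepsilon,\Gamma)$-transfer property on $\Lambda$. In every $\gamma$-correlated equilibrium, for every team $m$,
$$\mathbb E\psi^m(a)\ge\rho\max_b\mathbb E\psi^m(b,a^{-m})-\varepsilon-\ell\Gamma\gamma .$$
If $\rho=1$, the laws $\pi^m$ of the teams' joint actions satisfy $\mathrm{TNG}(\pi)\le|\mathcal T|(\varepsilon+\ell\Gamma\gamma)$.

The supervised game is finite, so equilibria exist. Theorems 1 and 3 give the positive half of the answer to Problem 1.

**Remark 1.** Directives, private signals and more than external regret are all needed. Take two agents with the supermodular rule $f(1,1)=1$, $f(0,0)=1/2$, and $f=0$ otherwise. Let $\alpha\le1/5$ be the probability that someone is directed.

If $\alpha=0$, or if both agents always receive the same signal or directive, then "play $0$ unless directed" is a Nash equilibrium. For any scheme, let a common fair coin choose between this policy and "play $1$ unless directed". The payoff is at least $3(1-\alpha)/4$, while a fixed policy earns at most $(1-\alpha)/2+\alpha$. So there is no external regret, yet the team loses at least $1/5$.

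## V. Byzantine Resilience

### A. Algorithm Design

Our resilience theorem applies to any learners. To obtain an explicit rate, we also give one learner that needs only its own signal and payoff bit. It combines the fixed-point reduction of [25] with the estimator of [26].

> **Algorithm 3: A learner for agent $i$**
>
> Set $\eta=\sqrt{\log|A|/(K|A|)}$ and let $q$ be uniform on $A$. In each round:
> 1. Let $\mu$ be a stationary distribution of $\sum_pq_p\Psi_p$.
> 2. Receive the signal, form the laws $x_p=x^i_{k,p}$, and play $a^i\sim x=\sum_pq_px_p$.
> 3. Observe $y^i$ and set $\hat l_p=x_p(a^i)(1-y^i)/(x(a^i)+\eta)$.
> 4. Update $q_p\propto q_p\exp(-\eta\hat l_p)$.

By stationarity, Step 2 is the same as applying a policy drawn from $\mu$. The work per round does not depend on team size.

**Lemma 1.** Under Assumption 1 and noisy feedback, Algorithm 3 satisfies $\mathbb E\,\mathrm{Reg}^i\le11\sqrt{K|A|\log|A|}$.

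### B. Resilience Analysis

**Theorem 4.** Let a $\Lambda$-team $m$ be supervised by a scheme with the $(\rho,\varepsilon,\Gamma)$-transfer property on $\Lambda$. Suppose that Assumption 1 holds and that $\mathbb E\,\mathrm{Reg}^i\le R$ for every honest member, where $R\ge0$. Then
$$\frac{\mathbb E\,\mathrm{Reg}^m_\rho}K\le\varepsilon+\frac{\ell\Gamma R}K+(1+\ell\Gamma)\Big(\sqrt{\frac{2\ell\log|A|}K}+\sum_{i\in\mathcal B}w_i\Big).$$

Team size does not appear, although the regret compares with exponentially many joint actions. The last term shows that Byzantine members with a small constant total stake are tolerated. For $\rho=1$, the team's average potential is at least its correlated maxmin value minus $\mathrm{Reg}_1^m/K$.

**Corollary 1.** Consider a ZSPTG with noisy feedback. Let a supermodular team of honest members satisfy Assumption 1 and use Algorithms 1 and 3 with $\varepsilon=K^{-1/10}$. Then $\mathbb E\,\mathrm{Reg}_1^m\le CK^{9/10}$, where $C$ depends only on $\ell$ and $|A|$. If all teams do so, the empirical distributions $\pi_K$ of their joint actions satisfy
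$$\mathbb E\,\mathrm{TNG}(\pi_K)\le C\,|\mathcal T|\,K^{-1/10}.$$

This gives the positive half of the answer to Problem 2. We have not optimized the exponent.

## VI. Limits of Orchestration

The lower bounds already hold for *solo games*. A solo game consists of one $\Lambda$-team with potential $\psi$ and a dummy opponent with potential $-\psi$, whose action has no effect. Its gap is $\max\psi-\psi(\pi)$.

A *controller* chooses the team's entire joint action in each round, after seeing all members' past feedback bits. It may randomize and has unlimited computing power. It knows $\Lambda$ and the team size $n$, but not the team's interactions. In particular, it can simulate Algorithms 1–3.

**Theorem 5** (Dichotomy). Let $\Lambda$ be a set of rules of arity at most $\ell$ that contains every unary rule. The following are equivalent.

1. Some total order on $A$ makes every rule in $\Lambda$ supermodular.
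2. For every $\varepsilon>0$ there is $\gamma>0$ such that, for every $n$, some scheme gives gap at most $\varepsilon$ in all $\gamma$-Nash equilibria of all solo games with $n$ members.
3. For every $\varepsilon>0$ there is $K$ such that, for every $n$, some controller achieves $\mathbb E\,\mathrm{TNG}(\pi_K)\le\varepsilon$ from noisy feedback in all solo games with $n$ members.

If statement 1 fails, there is $\varepsilon>0$ for which, along an infinite sequence of sizes $n$, every scheme requires $\gamma=O(n^{-1/2})$ and every controller requires $K=\Omega(\log n)$.

Thus, for these rule sets, whenever a central controller can learn in size-independent time, so can self-interested agents under the clock scheme. The bound on schemes holds however often they dictate actions.

**Theorem 6.** Let $\ell\ge2$ and $|A|=\ell+1$, and put $\rho_\ell=1-(1-1/\ell)^\ell$. There are solo games with monotone submodular rules, optimum $1$ and arbitrarily large size $n$, with the following properties.

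- Every controller with noisy feedback and $K=o(\log n)$ has expected average potential at most $\rho_\ell+o(1)$ on one of them.
- Every scheme admits, on one of them, an $O(n^{-1/2})$-Nash equilibrium with expected potential at most $\rho_\ell+o(1)$.

Since $\rho_\ell\to1-1/e$, the ratio in Theorem 2 is the best one valid at all arities.

## VII. Conclusions

For teams built from rules of bounded arity and arbitrary private preferences, learning from noisy payoffs in size-independent time is possible exactly when the rules are supermodular under some order. In that case a noisy clock with rare directives suffices for any no-swap-regret learners, including against Byzantine opponents that do not see the current signals. For monotone submodular rules, the corresponding sharp ratio is $1-1/e$. The optimal dependence on $\varepsilon$, and the classification of rule sets that omit some unary rules, remain open.

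## References

[1] J. Zhu, G. Chen, T. Zhu, M. de Carvalho, Z. Yang, and F. He, "Distributed team orchestration via supervisor networks: Convergence, optimality, and resilience," arXiv:2608.09256, 2026.

[2] A. S. Dönmez, Y. Arslantas, and M. O. Sayin, "Team-fictitious play for reaching team-Nash equilibrium in multi-team games," *NeurIPS*, 2024.

[3] A. Montanari and A. Saberi, "The spread of innovations in social networks," *PNAS*, 2010.

[4] Y. Cai, O. Candogan, C. Daskalakis, and C. Papadimitriou, "Zero-sum polymatrix games: A generalization of minmax," *Math. Oper. Res.*, 2016.

[5] H. Borowski and J. Marden, "Fast convergence in semi-anonymous potential games," arXiv:1511.05913, 2015.

[6] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *Amer. Econ. Rev.*, 1989.

[7] H. Carlsson and E. van Damme, "Global games and equilibrium selection," *Econometrica*, 1993.

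[8] D. Frankel, S. Morris, and A. Pauzner, "Equilibrium selection in global games with strategic complementarities," *J. Econ. Theory*, 2003.

[9] S. Morris, D. Oyama, and S. Takahashi, "Implementation via information design in binary-action supermodular games," *Econometrica*, 2024.

[10] F. Farhadi and M. Chli, "Robust information design for multi-agent systems with complementarities: Smallest-equilibrium threshold policies," arXiv:2602.22915, 2026.

[11] A. E. Yorulmaz and T. Başar, "Learning and steering in incomplete-information games," arXiv:2611.07589, 2026.

[12] K. Fujii, "Bayes correlated equilibria and no-regret dynamics," arXiv:2304.05005, 2023.

[13] A. Yedla, Y.-Y. Jian, P. Nguyen, and H. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

[14] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, 2015.

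[15] E. Hazan and S. Kale, "Online submodular minimization," *JMLR*, 2012.

[16] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," *FOCS*, 2002.

[17] M. Streeter, D. Golovin, and A. Krause, "Online learning of assignments," *NeurIPS*, 2009.

[18] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM J. Comput.*, 2014.

[19] M. Gairing, "Covering games: Approximation through non-cooperation," *WINE*, 2009.

[20] V. Kolmogorov and S. Živný, "The complexity of conservative valued CSPs," *J. ACM*, 2013.

[21] V. Kolmogorov, J. Thapper, and S. Živný, "The power of linear programming for general-valued CSPs," *SIAM J. Comput.*, 2015.

[22] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, 2013.

[23] Y. Yoshida, "Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP," *STOC*, 2011.

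[24] D. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 1978.

[25] A. Blum and Y. Mansour, "From external to internal regret," *JMLR*, 2007.

[26] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," *NeurIPS*, 2015.

## Appendix

### A. Proof of Theorem 1

We first show that unilateral shifts of the readings nearly add up to a joint shift.

**Lemma 2.** For any clock, any $d\le\ell$ and any $F:\mathbb Z^d\to[0,1]$,
$$\frac1c\sum_{i=1}^d\mathbb E[F(t-\mathbf e_i)-F(t)]\ge\mathbb EF(-\mathbf 1-\xi)-\mathbb EF(t)-\frac{\ell^2}{\beta W}.$$

*Proof.* The variable $\theta-1$ equals $-1$ with probability $c$, and otherwise has the law of $\theta$. Hence
$$\mathbb E[F(t-\mathbf 1)-F(t)]=c\,[\mathbb EF(-\mathbf 1-\xi)-\mathbb EF(t)].$$
Shift the coordinates one at a time. This shows that $F(t-\mathbf 1)-F(t)$ differs from $\sum_i[F(t-\mathbf e_i)-F(t)]$ by one term for each pair $i<j$, of the form
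$$F(t'-\mathbf e_i-\mathbf e_j)-F(t'-\mathbf e_i)-F(t'-\mathbf e_j)+F(t'),$$
where $t'$ is a fixed translate of $t$. Averaged over $\xi^i$ and $\xi^j$, this term telescopes to four corner values, two of each sign, divided by $W^2$. Its mean is therefore at most $2/W^2$ in absolute value. Sum over the pairs and divide by $c=\beta/W$. ∎

A directive requires $\theta<W$ or $\theta\ge L$, which has probability at most $\beta+\lambda\le\varepsilon$.

Identifying repeated coordinates preserves supermodularity, so let $f$ depend on $d\le\ell$ distinct agents. Extend each policy to $\mathbb Z$ by $\sigma^i(s)=0$ for $s<0$ and $\sigma^i(s)=r$ for $s\ge L$.

*Step 1: the deviations.* Define the envelope
$$h^i(s)=\min\Big\{b^i,\ \min_{s'\ge s}\sigma^i(s')\Big\}.$$
It is nondecreasing and at most $\sigma^i$. It equals $0$ for $s<0$ and $b^i$ for $s\ge L$. Call $s$ a *jump* if $h^i(s+1)>h^i(s)$. There are at most $r$ jumps, all in $\{-1,\dots,L-1\}$. Since $h^i(s)=\min\{\sigma^i(s),h^i(s+1)\}$, we have $\sigma^i(s)=h^i(s)$ at every jump.

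- The deviation $\mathsf S$ plays $h^i(0)$ at reading $0$, and $\sigma^i(s-1)$ at readings $1\le s<L$.
- The deviation $\mathsf R$ raises the action at each jump $s\ge0$ to $h^i(s+1)$, independently with probability $(1-c)^{L-s}$.

Both depend only on $\sigma^i$ and $b^i$. Put $\Psi_{b^i}=(\lambda\mathsf S+\mathsf R)/(1+\lambda)$ and $\Gamma=(1+\lambda)/(c\lambda)$, so that
$$\Gamma G_i(\Psi_{b^i})=\frac{G_i(\mathsf S)}c+\frac{G_i(\mathsf R)}{c\lambda}.\tag{2}$$
Since $\lambda>(1-c)\beta\ge\beta/2$, we have $\Gamma\le3W/\beta^2\le7000\,\ell^5r^4\varepsilon^{-4}$.

*Step 2: telescoping along the envelopes.* Let $T^i(s)=(s+\xi^i-\xi^j)_{j\ne i}$. These are the other readings when $t^i=s$. Averaging over the uniform errors, define
$$Y^i(s)=\mathbb E\Big[f\big(h^i(s+1),h^{-i}(T^i(s))\big)-f\big(h^i(s),h^{-i}(T^i(s))\big)\Big],$$
which vanishes unless $s$ is a jump.

Fix $\xi$ and let $z$ run through $\mathbb Z$. The profile $(h^i(z-\xi^i))_i$ moves from $0$ to $b$, so the increments of $f$ sum to $f(b)-f(0)$. At a step where $j\ge2$ agents move, the increment differs from the sum of their unilateral increments by at most $2(j-1)\le2\binom j2$. Two given jumps of different agents fall on the same step with probability at most $1/W$. The unilateral increments of agent $i$ have expected sum $\sum_sY^i(s)$. Therefore
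$$\sum_i\sum_sY^i(s)\ge f(b)-f(0)-\ell^2r^2/W.\tag{3}$$

*Step 3: the gains.* For $s\ge0$ and any function $X$ with $|X|\le1$,
$$\mathbb E[\mathbf 1\{t^i=s\}X(t^{-i})]=c(1-c)^s\,\mathbb E\big[(1-c)^{\xi^i}X(T^i(s))\big]\ge c(1-c)^s\big(\mathbb EX(T^i(s))-\beta\big).\tag{4}$$
By increasing differences, raising an action gains at least as much against $\sigma^{-i}$ as against $h^{-i}$. Applying (4) at each jump $s\ge0$ gives
$$\frac{G_i(\mathsf R)}{c\lambda}\ge\sum_{s\ge0}Y^i(s)-r\beta.\tag{5}$$

Let $F=f\circ\sigma$. The policy $\mathsf S\sigma^i$ agrees with $s\mapsto\sigma^i(s-1)$ except at $s=L$ and $s=0$. The reading $L$ has probability at most $c\lambda$. At reading $0$, the action is raised from $0=h^i(-1)$ to $h^i(0)$, against $\sigma^{-i}(T^i(0))\ge h^{-i}(T^i(-1))$. By increasing differences and (4),
$$\frac{G_i(\mathsf S)}c\ge\frac1c\mathbb E[F(t-\mathbf e_i)-F(t)]+Y^i(-1)-\beta-\lambda.\tag{6}$$

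Sum (5) and (6) over $i$. Apply (2), (3) and Lemma 2, noting that $F(-\mathbf 1-\xi)=f(0)$. We obtain
$$\Gamma\sum_iG_i(\Psi_{b^i})\ge f(b)-\mathbb Ef(\sigma(t))-\frac{\ell^2}{\beta W}-\frac{\ell^2r^2}W-\ell(r+2)\beta.$$
Each of the three error terms is at most $\varepsilon/3$. ∎

### B. Proof of Theorem 2

A directive has probability at most $\delta+\lambda\le\varepsilon$. Identifying coordinates preserves monotone submodularity, so we again take the agents to be distinct.

Put $a^i=\sigma^i(\star)$, and set $\sigma^i(s)=a^i$ for $s<0$ and $\sigma^i(s)=0$ for $s\ge L$. Let $\mathsf S$ play $\sigma^i(s-1)$ at readings $0\le s<L$, leaving the action at $\star$ unchanged. Let $\mathsf R$ change only the action at $\star$, to $b^i$.

The deviation $\mathsf S$ has no effect in a rehearsal. Otherwise it differs from a pure shift only at reading $L$. The mean of $f$ given no rehearsal is at most $\mathbb Ef(\sigma(t))+\delta$. Lemma 2 therefore gives
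$$\frac{\sum_iG_i(\mathsf S)}{(1-\delta)c}\ge f(a)-\mathbb Ef(\sigma(t))-\delta-\frac{\ell^2}{\beta W}-\ell\lambda\ge f(a)-\mathbb Ef(\sigma(t))-3\delta.\tag{7}$$

Let $a_z$ keep each coordinate of $a$ independently with probability $z$ and idle the rest. Put $g(z)=\mathbb Ef(a_z)$. Then
$$\sum_i\mathbb E[f(a^i,a_z^{-i})-f(0,a_z^{-i})]=g'(z),\qquad\sum_i\mathbb E[f(b^i,a_z^{-i})-f(0,a_z^{-i})]\ge f(b)-g(z).$$
For the inequality, let $U$ and $U_b$ be the sets of non-idle pairs of $a_z$ and $b$, and let $F$ be the set function of $f$. By monotonicity and submodularity, the $i$-th difference is at least the marginal value of $(i,b^i)$ at $U$, taken as zero if $b^i=0$. These marginal values sum to at least $F(U\cup U_b)-F(U)\ge f(b)-f(a_z)$.

Let $Z=\int_\delta^1e^{z-1}z^{-1}dz\le1/\delta$. In a rehearsal, agent $i$ receives $\star$ with probability $z$, which cancels the factor $1/z$. It receives $\star$ outside a rehearsal with probability at most $\beta$. Hence
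$$\frac Z\delta\sum_iG_i(\mathsf R)\ge\int_\delta^1e^{z-1}\big[f(b)-g(z)-g'(z)\big]dz-\frac{\ell\beta Z}\delta\ge\Big(1-\frac1e\Big)f(b)-f(a)-2\delta.\tag{8}$$
The last step uses $(e^{z-1}g)'=e^{z-1}(g+g')$, $g(\delta)\ge0$ and $e^{\delta-1}\le e^{-1}+\delta$.

Adding (7) and (8) proves (1). Here $\Gamma=Z/\delta+1/((1-\delta)c)=O(\ell^4\varepsilon^{-7})$, and $\Psi_{b^i}$ mixes $\mathsf R$ and $\mathsf S$ in proportion to these two summands. ∎

### C. Proofs of Theorems 3 and 4, Lemma 1 and Corollary 1

**Proof of Theorem 3.** Condition on the policy profile and on $a^{-m}$. This does not change the law of team $m$'s signals. Multiply (1) for $f_j$ by $\omega_j$, sum over $j$, and take expectations. The deviation $\Psi_{b^i}$ does not depend on $j$ or $a^{-m}$, so agent $i$ contributes at most $\Gamma w_i\gamma$. The first claim follows from $\sum_iw_i\le\ell$.

For $\rho=1$, we may replace $\psi^m$ by $\phi^m$. Separability gives $\mathbb E\phi^m(b,a^{-m})=\phi^m(b,\pi^{-m})$. Sum over teams and use $\sum_m\mathbb E\phi^m(a)=0=\sum_m\phi^m(\pi)$. ∎

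**Proof of Theorem 4.** Let $f_{j,k}$ be the $j$-th rule given $a_k^{-m}$, and put
$$X_{j,k}(b)=\rho f_{j,k}(b)-f_{j,k}(a_k)-\Gamma\sum_{i\in S_j\setminus\mathcal B}\big[f_{j,k}(x^i_{k,b^i},a_k^{-i})-f_{j,k}(a_k)\big].$$
Then $|X_{j,k}|\le1+\ell\Gamma$, and the definitions give
$$\mathrm{Reg}^m_\rho\le\Gamma\sum_{i\notin\mathcal B}w_i\mathrm{Reg}^i+\sum_j\omega_j\max_b\sum_kX_{j,k}(b).$$
If $S_j$ contains only honest members, (1) and Assumption 1 give $\mathbb E[X_{j,k}(b)\mid\mathcal F_k]\le\varepsilon$. Moreover, $X_{j,k}(b)$ depends on at most $\ell$ coordinates of $b$. Hoeffding's lemma, applied to at most $|A|^\ell$ martingales, yields
$$\mathbb E\max_b\sum_kX_{j,k}(b)\le\varepsilon K+(1+\ell\Gamma)\sqrt{2K\ell\log|A|}.$$
The remaining rules have total weight at most $\sum_{i\in\mathcal B}w_i$, and each of their sums is at most $(1+\ell\Gamma)K$. ∎

**Proof of Lemma 1.** In a given round, condition on the past, the signals and $a^{-i}$. Then $a^i\sim x$, and the loss $1-y^i$ of action $p$ has mean $l(p)=(2-v^i(p,a^{-i}))/3$.

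Put $u=\eta x_p(a^i)(1-y^i)/x(a^i)$. Then $\eta\hat l_p\le u/(1+u)\le\log(1+u)$, so $\mathbb E\exp(\eta\hat l_p)\le\exp(\eta\,l(x_p))$. Iterating over rounds and summing over $p$ gives, by Jensen's inequality,
$$\mathbb E\max_p\sum_k\big[\hat l_p-l(x_p)\big]\le\frac{\log|A|}\eta.$$
Exponential weights with nonnegative losses satisfy
$$\sum_k\langle q,\hat l\rangle\le\min_p\sum_k\hat l_p+\frac{\log|A|}\eta+\frac\eta2\sum_k\sum_pq_p\hat l_p^2.$$
Write $J=1/(x(a^i)+\eta)$. Since $x=\sum_pq_px_p$, we have $\langle q,\hat l\rangle\ge1-y^i-\eta J$ and $\sum_pq_p\hat l_p^2\le J$. Also $\mathbb EJ\le|A|$. Thus
$$\tfrac13\mathbb E\,\mathrm{Reg}^i\le\frac{2\log|A|}\eta+\frac32\eta K|A|=\frac72\sqrt{K|A|\log|A|}.\qquad∎$$

**Proof of Corollary 1.** The regret bound follows from Theorems 1 and 4 and Lemma 1, since $\varepsilon^{-4}K^{-1/2}=K^{-1/10}$. Separability and the zero-sum condition give $\mathrm{TNG}(\pi_K)=\sum_m\mathrm{Reg}_1^m/K$. ∎

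### D. Proofs of Theorems 5 and 6

We first find a small team that must break a symmetry to be optimal. We then hide that symmetry in a large team.

A *symmetry* of a solo team is a permutation $\kappa$ of its members that preserves its weighted list of rules. Let $\psi_{\rm sym}$ be the maximum of $\psi$ over $\kappa$-invariant product distributions.

**Lemma 3.** Suppose that $\Lambda$ contains every unary rule and that no order makes all its rules supermodular. Then some $\Lambda$-team has a symmetry with $\psi_{\rm sym}<\max\psi$.

*Proof.* Call $g:A^2\to\mathbb R$ *expressible* if, up to a constant, it is a nonnegative combination of rules of $\Lambda$, maximized over finitely many auxiliary variables. Sums and transposes of expressible functions are expressible. Large unary terms can confine an auxiliary variable to any nonempty subset of $A$. In particular, fixing all but two arguments of a rule gives an expressible function.

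For ordered pairs $P=(p,q)$ and $P'=(p',q')$ of distinct actions, put $\bar P=(q,p)$ and
$$D_g(P,P')=g(p,p')+g(q,q')-g(p,q')-g(q,p').$$
Write $P\sim P'$ if $D_g(P,P')>0$ for some expressible $g$. This relation is symmetric and is preserved by reversing both pairs.

It is also transitive. Let $g_1$ and $g_2$ witness $P\sim P'$ and $P'\sim P''=(p'',q'')$. Maximize $g_1(x,y)+g_2(y,z)+\tau\mathbf 1\{y=p'\}$ over $y\in\{p',q'\}$. Up to unary terms, the result is $\max\{0,\alpha_1(x)+\alpha_2(z)+\tau\}$, where $\alpha_1(p)>\alpha_1(q)$ and $\alpha_2(p'')>\alpha_2(q'')$. Choose $\tau$ so that, of the four relevant entries, only the one at $(p,p'')$ is positive. This gives $P\sim P''$.

Suppose that $P\sim\bar P$ never holds. The pairs that are related to some pair then split into equivalence classes, with each class $C$ different from its reversal $\bar C$. Fix $P_0=(p_0,q_0)\in C$. For $P\in C$, every expressible $g$ has $D_g(P,P_0)\ge0$, since otherwise $\bar P\in C$. Summing one witness for each $P\in C$ therefore gives $g_C$ such that $D_{g_C}(P,P_0)$ is positive on $C$, negative on $\bar C$, and zero elsewhere.

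Put $\chi_C(p)=g_C(p,p_0)-g_C(p,q_0)$, so that $D_{g_C}((p,q),P_0)=\chi_C(p)-\chi_C(q)$. Choose one class from each $\{C,\bar C\}$, and order $A$ by the sum of the chosen $\chi_C$, breaking ties arbitrarily. All pairs within a class then have the same orientation.

If $P$ and $P'$ are both decreasing and $D_g(P,P')<0$, then $P\sim\bar P'$, which is impossible. So every expressible function has increasing differences, and every rule is supermodular. This contradicts the hypothesis.

Hence some expressible $g$ satisfies $g(p,q)+g(q,p)>g(p,p)+g(q,q)$ for some $p\ne q$. Put
$$H(x,z)=g(x,z)+g(z,x)+u(x)+u(z),$$
where $u$ makes $H(p,p)=H(q,q)$ and is very negative outside $\{p,q\}$. The maximizers of $H$ are $(p,q)$ and $(q,p)$.

Expand the two copies of $g$ with separate auxiliary variables and normalize the weights. The result is a $\Lambda$-team with a symmetry that exchanges $x$ with $z$ and exchanges the two auxiliary sets. Every invariant product distribution gives positive probability to $x=z$ and is therefore suboptimal. By compactness, $\psi_{\rm sym}<\max\psi$. ∎

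**Lemma 4.** Let a $\Lambda$-team with member set $V$ and potential $\psi$ have a symmetry $\kappa$. Put $M=|V||A|$ and $B=1+|V|M^2$. For each $N$ there is a finite family of $\Lambda$-teams, each with $n=|V|N$ members and optimum $\max\psi$, with the following properties.

(a) For every controller and every $K$, some team in the family has expected average potential at most $\psi_{\rm sym}+\sqrt{B^K/N}$.

(b) For every scheme, some team in the family has a $(4M/\sqrt N)$-Nash equilibrium with expected potential at most $\psi_{\rm sym}+M/\sqrt N$.

*Proof.* The agents are the pairs $(o,\nu)\in V\times\{1,\dots,N\}$. Let $s=(s_\nu)$ be independent uniform elements of the group generated by $\kappa$. Agent $(o,\nu)$ has the *role* $s_\nu(o)$.

For a joint action $a$, let $x_o$ be the empirical distribution of the actions of the $N$ agents with role $o$. Define $\psi_s(a)=\psi((x_o)_{o\in V})$. This is the average of $\psi$ over all choices of one agent per role. It is therefore the potential of a $\Lambda$-team, and its maximum is $\max\psi$. An agent $i$ with role $o$ has normalized utility $v^i_s(a)=v^o(a^i,x_{-o})$.

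Let $\bar x_o$ be the mean of $x_o$ over $s$ for fixed $a$. The profile $\bar x$ is $\kappa$-invariant. Hence $\bar v^i(a):=v^o(a^i,\bar x_{-o})$ is the same for all roles that $i$ can have, so it does not depend on $s$. With $\Delta_s(a)=\sum_o\|x_o-\bar x_o\|_1$, multilinearity gives
$$\psi_s(a)\le\psi_{\rm sym}+\Delta_s(a),\qquad|v_s^i(a)-\bar v^i(a)|\le\Delta_s(a).\tag{9}$$

For fixed $a$, each of the $M$ coordinates $\zeta$ of $x-\bar x$ is an average of $N$ independent centered variables with range at most one. It is sub-Gaussian with variance proxy $1/(4N)$, so $\mathbb E\exp(N\zeta^2)\le\sqrt2$. By convexity,
$$\mathbb E_s\exp\big(N\Delta_s(a)^2/M^2\big)\le\sqrt2.\tag{10}$$

(a) Let $\mathbb P$ be the joint law of $s$ and the controller's history. Let $\mathbb Q$ be the corresponding law when the feedback is generated from $\bar v^i$. Under $\mathbb Q$, the history is independent of $s$. Let $I_k$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ after $k$ rounds, so $I_0=0$.

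Choosing $a_k$ adds no relative entropy. The Donsker–Varadhan inequality and (10) therefore give
$$N\,\mathbb E_{\mathbb P}\Delta_s(a_k)^2\le M^2(I_{k-1}+1).$$
The feedback means lie in $[1/3,2/3]$ and, by (9), differ by at most $\Delta_s(a_k)/3$. Since $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$, each bit contributes at most $\Delta_s(a_k)^2/2$. By the chain rule,
$$I_k-I_{k-1}\le\frac n2\,\mathbb E_{\mathbb P}\Delta_s(a_k)^2\le|V|M^2(I_{k-1}+1).$$
Thus $I_k+1\le B^k$ and $\mathbb E_{\mathbb P}\Delta_s(a_k)^2\le B^k/N$. By (9), the claimed bound holds on average over $s$, and hence for some $s$.

(b) Take a mixed Nash equilibrium of the finite supervised game with utilities $\bar v^i$. Its outcome does not depend on $s$. By (10) and Jensen's inequality, some $s$ has $\mathbb E\Delta_s(a)\le M/\sqrt N$. The bound on the potential follows from (9).

A move by an agent with role $o$ leaves $x_{-o}$ unchanged and changes $\bar x$ by at most $2/N$ in total $\ell_1$ norm. So $|v^i_s(p,a^{-i})-\bar v^i(p,a^{-i})|\le\Delta_s(a)+2/N$ for every $p\in A$. Every deviation therefore gains at most $2\mathbb E\Delta_s(a)+2/N\le4M/\sqrt N$. ∎

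**Proof of Theorem 5.** Statement 1 implies statement 2 by Theorems 1 and 3, with loss $\varepsilon/2$ and $\gamma=\varepsilon/(2\ell\Gamma)$. It implies statement 3 by Corollary 1.

If statement 1 fails, take the team from Lemma 3 and set $\varepsilon=(\max\psi-\psi_{\rm sym})/2$. For all large $N$, Lemma 4 gives a gap above $\varepsilon$ for every scheme when $\gamma\ge4M/\sqrt N$, and for every controller when $K\le\log N/(2\log B)$. So statements 2 and 3 fail, with the stated bounds. ∎

**Proof of Theorem 6.** Take $\ell$ agents and the single rule $f(a)=|\{a^1,\dots,a^\ell\}\setminus\{0\}|/\ell$, with weight one. This is a coverage function with maximum $1$, and it is invariant under a cyclic permutation of the agents. By concavity and monotonicity,
$$\psi_{\rm sym}=\max_{x\in\Delta(A)}\frac1\ell\sum_{p\ne0}\big[1-(1-x(p))^\ell\big]=1-(1-1/\ell)^\ell .$$
Both claims now follow from Lemma 4. ∎
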